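# Meta Reinforcement Learning with an Unknown Task Generator – When Dream Environments Help

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta reinforcement learning (meta RL) agent with few training tasks can fit a generative model of tasks and train on "dream environments" sampled from it. Existing guarantees for this approach assume that the map from latent parameters to tasks is known, and that the parameters of the training tasks are observed. We remove both assumptions. For tasks on an unknown nonlinear manifold, we determine the minimax regret, up to logarithmic factors, jointly in the number of training tasks and the horizon $T$. The bounds do not depend on the numbers of states and actions.

If the tasks have $d$ latent dimensions and the generator has smoothness $\beta$, then about $T^{d/\beta}$ training tasks are necessary and sufficient at fixed accuracy. Training on the sampled tasks, or on any convex mixtures of them, takes about $T^{d/\min(\beta,2)}$. Dreaming therefore improves the exponent exactly when $\beta>2$. The optimal exponent is attainable even if the generator folds or intersects itself. On one explicit family, dreaming needs $O(d^2\log(dT))$ tasks, while convex mixing needs $(\Omega(T/d))^{d/2}$.

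## 1 Introduction

In meta RL [3, 4], an agent practices on $n$ tasks from an unknown distribution and then acts for $T$ steps in a new task. It is compared with the Bayes-optimal policy, which knows the distribution. Since training tasks can be expensive, several methods manufacture new ones from those at hand [1, 5, 6].

Rimon, Tamar and Adler [1] gave a theory for this idea. They write a task as $g(\theta)$, where $\theta$ is a $d$-dimensional parameter with an $\alpha$-Hölder density. Planning for a kernel density estimate (KDE) of that density gives per-step regret $\tilde O(n^{-\alpha/(2\alpha+d)})$ at every horizon. This guarantee requires the generator $g$ and the training parameters $\theta_i$.

Their practical algorithm, VariBAD Dream, has neither. It learns an encoder and a decoder, and applies KDE to the learned codes. In their experiments it outperformed both ordinary training and a mixup baseline. Their analysis of learned structure covers linear subspaces only, and they list nonlinear manifolds as a limitation.

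This leaves the central question open. A learned generator contains no information beyond the training tasks. Can it still reduce the number of tasks needed, and by how much?

Our main result answers this question. Suppose that $g$ is an unknown embedding of smoothness $\beta\ge1+\alpha$, and put $\bar\beta=\min(\beta,2)$. Up to logarithmic factors, the minimax per-step regret is

$$
\min\left\{1,\;\; T\,n^{-\beta/d}+\min\left(n^{-\frac{\alpha}{2\alpha+d}},\ \sqrt{T^{d/\bar\beta}/n}\right)\right\}. \tag{1}
$$

The term $Tn^{-\beta/d}$ is the cost of learning the generator. The two entries of the inner minimum are attained by an idealized VariBAD Dream and by ordinary training, respectively. At a fixed small accuracy, our results give the following picture.

| Generator | Method | Training tasks |
|---|---|---|
| Known | KDE [1] | $O(1)$ |
| Unknown | Best possible learner | $\tilde\Theta(T^{d/\beta})$ |
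| Unknown | Planning for the sampled tasks or their convex mixtures | $\tilde\Theta(T^{d/\min(\beta,2)})$ |

The last two rows hold for all $\beta\ge1$, whether or not $g$ is an embedding.

The gap has a simple source. In $T$ steps an agent can locate a smooth parameter to within $T^{-1/2}$. The loss of a policy, as a function of $\theta$, thus has about $T^{d/2}$ degrees of freedom, and ordinary training must sample all of them. The one-step transition probabilities are much smoother than the loss. It suffices to know them to accuracy $1/T$, which involves only $T^{d/\beta}$ degrees of freedom.

To see why convex mixing cannot exploit this, consider tasks on a circle, similar to the HalfCircle domain in [1]. Chords between neighboring training tasks miss the circle by about $n^{-2}$. An error of that size in a transition probability matters until $n\approx\sqrt T$. Combinations with some negative weights can return to the circle exactly.

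## 2 Background

**Notation.** The latent space is the torus $\Theta=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the maximum norm and for the distance it induces on $\Theta$, and $B(x,r)$ for its balls. Constants $c,C>0$ may change between lines. They depend only on $d$ and on the parameters $\alpha,\beta,L$ of Section 3, unless they are called universal. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of logarithms of $n$, $T$ and $1/\epsilon$.

### 2.1 Markov Decision Processes

All tasks share known finite sets of states, actions and costs, an initial state distribution, and an episode length $H$. Costs lie in $[0,1]$. A task is a table $M(o\mid s,a)$ of probabilities, where the outcome $o$ consists of a cost and a next state. The agent follows a history-dependent policy $\pi$ for $T$ steps, and the state is redrawn every $H$ steps. Its loss is

$$
\ell_\pi(M)=\mathbb E_{\pi,M}\Big[\frac1T\sum_{t=0}^{T-1}c_t\Big].
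$$

Multiplying our bounds by $T$ gives the cumulative regret used in [1]. For any real or complex table $K$, put

$$
\|K\|=\max_{s,a}\sum_o|K(o\mid s,a)|.
$$

Written as a sum over trajectories, $\ell_\pi$ is a polynomial in the entries of the table. It is therefore defined for complex tables too.

**Lemma 1.** *If $\|K\|,\|K'\|\le\lambda$ and $\lambda\ge1$, then $|\ell_\pi(K)|\le\lambda^T$ and $|\ell_\pi(K)-\ell_\pi(K')|\le T\lambda^T\|K-K'\|$.*

For two tasks we may take $\lambda=1$, which gives the history-dependent simulation lemma of [1].

### 2.2 Uniform Convergence

We use three standard facts [18]. Let $\mathcal H$ be a class of $[0,1]$-valued functions with sup-norm covering numbers $N(u)$. Let $\Delta_n$ be the expected supremum over $\mathcal H$ of the absolute difference between the true mean and the mean of $n$ i.i.d. samples. Dudley's inequality states that for $0<\eta<1$,

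$$
\Delta_n\le C\Big(\eta+n^{-1/2}\int_\eta^1\sqrt{\log 2N(u)}\,du\Big). \tag{2}
$$

If $\mathcal H$ is finite, then $\Delta_n\le\sqrt{\log(2|\mathcal H|)/(2n)}$. Finally, the $\alpha$-Hölder densities on $\Theta$ with constant $L$ have a sup-norm $u$-net of logarithmic size at most $Cu^{-d/\alpha}$.

## 3 Problem Statement

A task is generated as $M=g(\theta)$, with $\theta$ drawn from a prior $f$ on $\Theta$. Fix $\beta\ge1$, $0<\alpha\le1$ and $L\ge1$. Put $k=\lceil\beta\rceil-1$ and $\bar\beta=\min(\beta,2)$.

**Assumption 1 (smooth generator).** The partial derivatives of $g$ of orders $1,\dots,k$ have norm at most $L$. Those of order $k$ are $(\beta-k)$-Hölder with constant $L$ in the norm $\|\cdot\|$.

For $\beta=1$, this is the Lipschitz assumption of [1].

**Assumption 2 (smooth prior).** The prior has a density, also denoted $f$, which is $\alpha$-Hölder with constant $L$.

**Assumption 3 (embedded manifold).** For all $\theta,\theta'$ we have $\|g(\theta)-g(\theta')\|\ge|\theta-\theta'|/L$. Moreover, $f\ge1/L$.

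We call a generator with the first property an *embedding*. Each result states which assumptions it uses.

**Example 1 (parameters in a cube).** Let $g_0$ be a smooth generator on $[0,1]^d$ with a Hölder prior $f_0$. An instance is a goal on a half circle whose success probability varies smoothly with position. Set $x_i(\theta)=(1+\cos2\pi\theta_i)/2$. Then

$$
g=g_0\circ x,\qquad f(\theta)=f_0(x(\theta))\prod_i\tfrac\pi2|\sin2\pi\theta_i|
$$

give the same task distribution. They satisfy Assumptions 1 and 2, but not Assumption 3.

### 3.1 The Learning Problem

The learner receives the tables of $n$ independent tasks $M_i=g(\theta_i)$. It is not given $g$, $f$ or the $\theta_i$. Section 4.5 considers weaker access to the tasks.

For a task distribution $Q$, let $\mathcal L_Q(\pi)=\mathbb E_{M\sim Q}\,\ell_\pi(M)$. If $P$ is the true task distribution, the regret is

$$
\mathcal R(\pi)=\mathcal L_P(\pi)-\min_{\pi'}\mathcal L_P(\pi').
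$$

The minimax regret $\mathcal R^*(n,T)$ under a set of assumptions is the smallest expected regret that a learner can guarantee over all $g,f$ satisfying them. We take the worst case over the shared components in Section 2.1.

If $\hat\pi$ is Bayes-optimal for an estimate $\hat P$, then adding and subtracting $\mathcal L_{\hat P}$ gives

$$
\mathcal R(\hat\pi)\le2\sup_\pi|\mathcal L_P(\pi)-\mathcal L_{\hat P}(\pi)|. \tag{3}
$$

## 4 Generalization Bounds

All proofs are in the appendix. When a procedure splits the sample in two, we take $n$ to be even.

We start with empirical risk minimization (ERM), which returns a Bayes-optimal policy for the uniform distribution on the training tasks. Lemma 1 allows the loss to vary over latent distances of $1/T$. The next lemma shows that it varies much more slowly, because a smooth nonnegative function must have a small derivative wherever it is small.

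**Lemma 2.** *Under Assumption 1, let $\rho=\frac12(T\log(eT))^{-1/\bar\beta}$. For every policy $\pi$ and every $x\in\Theta$, there is a real polynomial $F$ such that:*

- *$|F(z)|\le C$ for all $z\in\mathbb C^d$ with $|z|\le\rho$;*
- *$|\ell_\pi(g(x+z))-F(z)|\le CT|z|^\beta$ for all $z\in\mathbb R^d$ with $|z|\le\rho$.*

**Theorem 3.** *Under Assumption 1, for every prior, ERM satisfies*

$$
\mathbb E\,\mathcal R(\hat\pi)=\tilde O\Big(Tn^{-\beta/d}+\sqrt{T^{d/\bar\beta}/n}\Big).
$$

ERM needs no regularization or knowledge of $d$ and $\beta$ to achieve this.

### 4.1 Dreaming with a Learned Decoder

The following procedure is an idealized VariBAD Dream.

1. Choose any embedding $\hat g$ that satisfies Assumption 1 and whose image contains the first $n/2$ training tasks. One exists, since $g$ qualifies.
2. Encode each remaining task $M$ by a point $e(M)\in\arg\min_u\|\hat g(u)-M\|$.
3. Form the KDE $\hat f$ of these codes, using the uniform kernel on a cube of side $n^{-1/(2\alpha+d)}$.
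4. Return a Bayes-optimal policy for the tasks $\hat g(u)$ with $u\sim\hat f$.

The learned codes need not resemble the true parameters. However, every admissible decoder is accurate after a smooth change of coordinates. We call a set *$h$-dense* if every point of $\Theta$ is within distance $h$ of it.

**Lemma 4.** *Let $g,\hat g$ be embeddings satisfying Assumption 1 with $\beta>1$. Suppose that the image of $\hat g$ contains $g(\theta_i)$ for an $h$-dense set $\{\theta_i\}$, where $h$ is below a constant $h_0$. Then there is a diffeomorphism $\phi$ of $\Theta$ such that*

$$
\sup_\theta\|\hat g(\phi(\theta))-g(\theta)\|\le Ch^\beta.
$$

*Both $\phi$ and $\phi^{-1}$ are $C$-Lipschitz, and the derivative $\phi'$ is $(\bar\beta-1)$-Hölder with constant $C$.*

**Theorem 5.** *Under Assumptions 1–3 with $\beta\ge1+\alpha$, the procedure above satisfies*

$$
\mathbb E\,\mathcal R(\hat\pi)\le C\Big(T\Big(\frac{\log n}{n}\Big)^{\beta/d}+n^{-\frac{\alpha}{2\alpha+d}}\Big).
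$$

The bound in [1] based on principal component analysis has a residual term that does not vanish when a curved manifold is projected to its intrinsic dimension. Theorem 5 has no such term.

### 4.2 Lower Bounds and the Minimax Rate

**Theorem 6.** *There are $L_0,T_0$, depending only on $d,\alpha,\beta$, with the following property. For $L\ge L_0$, $T\ge T_0$ and all $n\ge1$, even if the $\theta_i$ are revealed, the minimax regret is at least:*

*(a) $c\min\{1,Tn^{-\beta/d}\}$ under Assumptions 1–3, with $f$ known to be uniform;*

*(b) $c\min\{n^{-\alpha/(2\alpha+d)},\sqrt{T^{d/\bar\beta}/n}\}$ under Assumptions 1–3, with $g$ known;*

*(c) $c\min\{1,\sqrt{T^{d/\bar\beta}/n}\}$ under Assumption 1 alone, with $g$ known.*

Taking the better of Theorems 3 and 5, and the larger of the applicable lower bounds, gives our main result.

**Theorem 7.** *Let $L\ge L_0$ and $T\ge T_0$. Under Assumptions 1–3 with $\beta\ge1+\alpha$,*

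$$
\mathcal R^*(n,T)=\tilde\Theta\left(\min\left\{1,\ Tn^{-\beta/d}+\min\left(n^{-\frac{\alpha}{2\alpha+d}},\sqrt{T^{d/\bar\beta}/n}\right)\right\}\right).
$$

*Under Assumption 1 alone, for every $\beta\ge1$,*

$$
\mathcal R^*(n,T)=\tilde\Theta\left(\min\left\{1,\ Tn^{-\beta/d}+\sqrt{T^{d/\bar\beta}/n}\right\}\right),
$$

*and ERM attains this rate.*

In the first setting, the number of tasks needed for a sufficiently small regret $\epsilon$ is thus

$$
\tilde\Theta\Big((T/\epsilon)^{d/\beta}+\epsilon^{-2}\min\{\epsilon^{-d/\alpha},\,T^{d/\bar\beta}\}\Big).
$$

**Remark 1.** Theorem 6(a) shows that the horizon-independent guarantee of [1] cannot hold when $g$ is unknown. The second part of Theorem 7 shows that a worst-case gain from dreaming requires some regularity of the prior, however smooth the generator is.

### 4.3 Generators without Manifold Structure

A generator may ignore some coordinates, fold, or intersect itself. Tasks then have no identifiable codes, and Lemma 4 does not apply. We handle this case by guessing the codes of a few training tasks, and dreaming *signed* combinations of those tasks.

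A *decoder model* consists of:

- a finite code set $G$, partitioned into $m$ cells;
- a finite class $\Xi$ of feature maps $\xi:G\to\mathbb R^D$;
- a finite class $\mathcal Q$ of distributions on $G$.

We say that the model *$(\eta,\tau)$-represents* $P$ if $M\sim P$ can be coupled with a code $Z$ so that

$$
\|M-V_{\mathrm{cell}(Z)}\,\xi(Z)\|\le\eta\ \text{ almost surely},\qquad \|\mathrm{law}(Z)-q\|_1\le\tau. \tag{4}
$$

Here $\xi\in\Xi$, $q\in\mathcal Q$, and $V_1,\dots,V_m$ are arbitrary linear maps into the space of real tables. All of these are unknown. The maps $V_j$ act as the output layer of a decoder, and their size grows with the state space. The following procedure avoids paying for that size.

1. Enumerate all *candidates*. A candidate consists of $\xi\in\Xi$, $q\in\mathcal Q$ and, for each cell, a list of at most $D$ *anchors* $(i_j,z_j)$. Here $i_j\le n/2$ indexes a training task, $z_j$ is a code in the cell, and the vectors $\xi(z_j)$ are linearly independent.
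2. Define the candidate's dream task at each code $z$. If $\xi(z)=\sum_jw_j\xi(z_j)$ over the anchors of its cell, form $\sum_jw_jM_{i_j}$ and replace each row by a nearest probability vector in $\ell_1$. Otherwise use $M_1$.
3. For each candidate, compute a Bayes-optimal policy for its dream tasks with $z\sim q$.
4. Return the policy with the smallest average loss on the last $n/2$ training tasks.

**Theorem 8.** *If the model $(\eta,\tau)$-represents $P$, then for a universal constant $C$,*

$$
\mathbb E\,\mathcal R(\hat\pi)\le C\left(DT\eta+\tau+\sqrt{\frac{mD\log(n|G|)+\log(|\Xi||\mathcal Q|)}{n}}\right).
$$

**Corollary 9.** *For $0<\epsilon\le1/2$, the following numbers of tasks suffice for expected regret $\epsilon$.*

*(a) Under Assumptions 1 and 2,*
$$n=\tilde O\big(\epsilon^{-2}\big[(T/\epsilon)^{d/\beta}+\epsilon^{-d/\alpha}\big]\big).$$

*(b) Under Assumption 2, if $g$ extends holomorphically to $|\mathrm{Im}\,\theta|\le1/L$ with norm at most $L$,*
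$$n=O\big(\epsilon^{-2}\big[\log^{d+1}(T/\epsilon)+\epsilon^{-d/\alpha}\big]\big).$$

*(c) If $f$ is uniform and $g=V\xi$ is $L$-Lipschitz, for a known $\xi:\Theta\to\mathbb R^D$ and an unknown linear map $V$, then with a universal constant,*
$$n=O\big(\epsilon^{-2}Dd\log(LDT/\epsilon)\big).$$

By Theorem 6(a), the exponent $d/\beta$ in part (a) is optimal.

### 4.4 Convex Mixing Does Not Improve the Exponent

Call a task a *convex mixture* if each of its rows is a convex combination of the corresponding rows of the training tasks. The weights may differ between rows. A *mixing policy* is a Bayes-optimal policy for any distribution over convex mixtures. This includes ERM, and mixup in the latent space of an affine decoder that fits the training tasks.

**Theorem 10.** *There is a universal $c_0>0$ with the following property. For every $d$ and $T\ge6d$, there is an embedding $g$ that is affine in $(\cos2\pi\theta_i,\sin2\pi\theta_i)_{i\le d}$ such that, under the uniform prior:*

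- *for every training set of size $n\le(c_0T/d)^{d/2}$, every mixing policy has regret at least $1/24$;*
- *the procedure of Section 4.3, knowing only this affine form and the prior, has expected regret at most $\epsilon$ with $O(\epsilon^{-2}d^2\log(dT/\epsilon))$ tasks.*

*For each $\beta$, this generator satisfies Assumption 1 with a constant independent of $T$.*

Theorems 3, 6(a) and 10 establish the last row of the table in the introduction.

### 4.5 Access to the Training Tasks

Theorem 8 tolerates errors in the training tables. An error of norm $\eta'$ in each table adds $O(DT\eta')$ to the regret, since the weights in its proof satisfy $|w_j|\le1$. A simulator that can be queried at any state and action therefore suffices. With rollouts alone, the answer depends on their number.

**Proposition 11.**

*(a) Corollary 9(a) remains true if the learner knows only the rows that are reachable with positive probability in each training task, as with the unlimited simulator access of [2].*

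*(b) Suppose that the learner is limited to $N\ge2$ rollouts in total, and that $L$ is large enough. Under Assumptions 1–3, the minimax regret is at least $c$ whenever $n\le c(T/\log N)^{d/2}$.*

Thus the gain from dreaming depends on seeing what the training tasks do in states that they rarely visit.

## 5 Related Work

The closest work is that of Rimon, Tamar and Adler [1], from which we take the model and the idea of applying KDE to learned codes. Rimon et al. [7] extended its density estimation bound to tasks made of independent parts. Tamar, Soudry and Zisselman [2] analyzed policy regularization through stability. They also showed that, without structure, ERM can need exponentially many tasks in $T$. Simchowitz et al. [8] studied sensitivity to a misspecified prior, and Mutti and Tamar [9] studied test-time regret for a known finite task set.

Task synthesis has been explored empirically in [5, 6], and recently under a manifold hypothesis in [10]. Lee and Chung [5] already allow weights that extrapolate beyond the training tasks. We know of no earlier result that determines the number of tasks needed when the generator is unknown.

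Our bounds are also related to estimation on manifolds. Aamari and Levrard [11] obtained the rate $(\log n/n)^{\beta/d}$ for recovering a Euclidean submanifold. Divol [12], Tang and Yang [13], and Stéphanovitch, Aamari and Levrard [14] obtained minimax rates for distributions on unknown manifolds, under Wasserstein or Hölder losses. The split into a manifold term and a density term is familiar from that literature.

Three things differ here. The ambient space is non-Euclidean and has unbounded dimension. The test functions are losses of adaptive policies, whose regularity must be determined as a function of $T$. Finally, our lower bounds apply to learners that need not estimate a distribution at all.

Several proof ideas are borrowed. Lemma 2 uses a vector form of the reasoning behind Glaeser's inequality [15]. Lemma 4 uses a standard sampling inequality [16]. Theorem 6 uses Assouad's method [17]. Theorem 8 combines barycentric spanners [19] with sample compression for distribution learning [20]. The barrier in Theorem 10 is analogous to Korovkin's saturation of positive approximation operators at second order [21].

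## 6 Discussion & Future Work

Latent dimension alone does not determine how many training tasks meta RL needs. With an unknown generator, the optimal exponent of the horizon is the dimension divided by the smoothness. Ordinary training benefits from two derivatives of the generator. Dreaming can benefit from all of them, provided that it leaves the convex hull of the training tasks.

Two questions remain. Without Assumption 3, we determine the optimal exponent of $T$ for smooth priors, but not that of $\epsilon$. It would also be useful to know when gradient training finds a decoder as good as those used here.

## A Appendix

### A.1 Limitations

Our results are statistical. They assume exact Bayes-optimal planning, as in [1], and we do not claim that the decoder searches are efficient. Assumption 1 excludes discontinuous rewards, including the indicator reward of the original HalfCircle domain. The upper bounds hold for every episode length, while the lower bounds use $H=T$. Theorem 10 does not cover mixup through a nonlinear decoder.

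### A.2 The Simulation Lemmas

**Proof of Lemma 1.** Allow a different table $K_t$ at each step. The weight of a trajectory is a product of initial-state probabilities, action probabilities and entries of the $K_t$. Summing absolute weights from the last step backward gives at most $\prod_t\|K_t\|$. The average cost lies in $[0,1]$, so the first claim follows.

For the second claim, replace $K$ by $K'$ one step at a time. Each of the $T$ differences is a sum of the same form, with one table equal to $K-K'$. ∎

**Proof of Lemma 2.** Let $J(z)$ be the Taylor polynomial of $g$ at $x$ of degree $k$, so that $\|g(x+z)-J(z)\|\le C|z|^\beta$ for real $z$. We claim that

$$
\|J(z)\|\le1+C\rho^{\bar\beta}\log(1/\rho)\qquad(z\in\mathbb C^d,\ |z|\le\rho). \tag{5}
$$

The right side is at most $1+C/T$. Given (5), Lemma 1 shows that $F=\ell_\pi\circ J$ has both required properties.

For $\beta=1$, we have $J=g(x)$ and (5) is trivial. Let $\beta>1$ and fix a row $(s,a)$. Write

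$$
p_o=g(x)(o\mid s,a),\qquad v_{io}=\partial_ig(x)(o\mid s,a),\qquad w_o=\max_i|v_{io}|.
$$

Then $\sum_ov_{io}=0$ and $\sum_ow_o\le C$.

The vector $p\pm tv_i$ is within $Ct^{\bar\beta}$ in $\ell_1$ of the corresponding row of $g(x\pm te_i)$. That row is nonnegative, so the negative part of $p\pm tv_i$ has mass at most $Ct^{\bar\beta}$. Summing over $i$ and both signs gives

$$
\sum_o(tw_o-p_o)_+\le Ct^{\bar\beta}\qquad(t>0).
$$

Let $W(t)=\sum_{o:\,p_o\le tw_o}w_o$. Every outcome in this sum has $2tw_o-p_o\ge tw_o$. Hence

$$
W(t)\le C\min(1,t^{\bar\beta-1}).
$$

Now let $\zeta_o=\sum_iz_iv_{io}$, so that $|\zeta_o|\le d\rho w_o$ and $\sum_o\zeta_o=0$. For $p\ge0$ and complex $\zeta$,

$$
|p+\zeta|-p-\mathrm{Re}\,\zeta\le2\min(|\zeta|,|\zeta|^2/p),
$$

where the second entry is infinite if $p=0$. The first bound is the triangle inequality. The second follows from $|p+\zeta|\le(p^2+|p+\zeta|^2)/(2p)$. Summing over outcomes,

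$$
\begin{aligned}
\sum_o|p_o+\zeta_o|-1
&\le C\sum_o\min\Big(\rho w_o,\frac{\rho^2w_o^2}{p_o}\Big)
=C\rho^2\int_\rho^\infty\frac{W(t)}{t^2}\,dt\\
&\le C\rho^2\Big(1+\int_\rho^1t^{\bar\beta-3}\,dt\Big)
\le C\rho^{\bar\beta}\log(1/\rho).
\end{aligned}
$$

The terms of $J$ of degree at least two, if any, have total norm at most $C\rho^2$. This proves (5). ∎

### A.3 Regret of ERM

**Proof of Theorem 3.** We bound the covering numbers of the class $\{\ell_\pi\circ g\}$. Given $0<u\le1$, cover $\Theta$ by cubes of radius $\min\{\rho/2,\,c(u/T)^{1/\beta}\}$.

On each cube, Lemma 2 approximates $\ell_\pi\circ g$ within $u/3$ by a polynomial $F(z)=\sum_\gamma a_\gamma(z/\rho)^\gamma$. Cauchy's estimate gives $|a_\gamma|\le C$. Since $|z/\rho|\le1/2$, we can discard the terms of degree above $C\log(2/u)$ and round the remaining coefficients to multiples of $cu$. Each operation changes $F$ by at most $u/3$. Therefore

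$$
\log N(u)\le C\big(\rho^{-d}+(T/u)^{d/\beta}\big)\log^{d+1}(2/u).
$$

Put $\eta=Tn^{-\beta/d}$. We may assume $\eta<1$. The function $u\mapsto u(T/u)^{d/(2\beta)}$ is monotone. Its values at $\eta$ and $1$ are $\eta\sqrt n$ and $T^{d/(2\beta)}$. Thus

$$
\int_\eta^1(T/u)^{d/(2\beta)}\,du\le\big(\eta\sqrt n+T^{d/(2\beta)}\big)\log(1/\eta).
$$

Now apply (2) and (3), using $\rho^{-d}=\tilde O(T^{d/\bar\beta})$ and $\log(1/\eta)\le C\log n$. ∎

### A.4 Regret with a Learned Decoder

Call a map *$\beta$-regular* if it satisfies the bounds of Assumption 1 with a constant $C$ in place of $L$.

**A sampling inequality.** Let $E$ be a $\beta$-regular map from $B(x,2r)$ to a normed space. Suppose that $E$ vanishes at all points of an $h$-dense set that lie in this ball, and that $h\le cr$. We claim that

$$
\|E(y)\|\le Ch^\beta\qquad(y\in B(x,r)). \tag{6}
$$

Applying linear functionals of norm one reduces the claim to real-valued $E$. Let $p$ be the Taylor polynomial of $E$ at $y$. Let $Q=B(y,Kh)$, for a constant $K$ chosen below.

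Equivalence of norms on polynomials of degree $k$ shows that $p$ has Lipschitz constant at most $C\sup_Q|p|/(Kh)$ on $Q$. Every point of $Q$ is within $2h$ of a zero of $E$ in $Q$. At such a zero, $|p|\le C(Kh)^\beta$. Hence

$$
\sup_Q|p|\le C(Kh)^\beta+\frac{2C}{K}\sup_Q|p|.
$$

Taking $K$ large proves (6), since $E(y)=p(y)$.

**Proof of Lemma 4.** Define $\hat\theta_i$ by $\hat g(\hat\theta_i)=g(\theta_i)$. We identify small balls of $\Theta$ with balls of $\mathbb R^d$.

*Local coordinates.* Fix $i$. The embedding property gives $\|\hat g'(\hat\theta_i)v\|\ge|v|/L$. Applying the Hahn–Banach theorem to each coordinate yields a linear map $\Lambda$ from tables to $\mathbb R^d$ with

$$
\|\Lambda\|\le L,\qquad\Lambda\hat g'(\hat\theta_i)=I.
$$

Since $\hat g'$ is Hölder, the derivative of $\Lambda\hat g$ is within $1/2$ of $I$ on $B(\hat\theta_i,r_0)$, for a constant $r_0<1/4$. By the inverse function theorem, $\Lambda\hat g$ is injective on this ball. Its image contains the ball of radius $r_0/2$ about $\Lambda g(\theta_i)$, where its inverse is $\beta$-regular.

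For a sufficiently small constant $r$, the map

$$
\phi_i=(\Lambda\hat g)^{-1}\circ\Lambda\circ g
$$

is therefore defined and $\beta$-regular on $B(\theta_i,2r)$.

If $\theta_j$ lies in this ball and $r$ is small enough, then $|\hat\theta_j-\hat\theta_i|\le L\|g(\theta_j)-g(\theta_i)\|<r_0$. It follows that $\phi_i(\theta_j)=\hat\theta_j$. So $\hat g\circ\phi_i-g$ vanishes at all these points, and (6) gives

$$
\|\hat g\circ\phi_i-g\|\le Ch^\beta\quad\text{on }B(\theta_i,r).
$$

*Gluing.* Since $\hat g$ is an embedding, any two maps $\phi_i,\phi_j$ are within $Ch^\beta$ of each other where their balls of radius $r$ overlap. Choose a bounded number of the $\theta_i$ whose balls of radius $r/2$ cover $\Theta$. Take a smooth partition of unity $\{\chi_i\}$, with bounded derivatives, subordinate to their balls of radius $r$.

Set $\phi=\sum_i\chi_i\phi_i$. This average is well defined on the torus because the averaged points are close together. The map $\phi$ is $\beta$-regular, and $\|\hat g\circ\phi-g\|\le Ch^\beta$ everywhere.

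*Invertibility.* Since $g$ is an embedding and $\hat g$ is Lipschitz, there is a constant $c_1>0$ with

$$
|\phi(\theta)-\phi(\theta')|\ge c_1|\theta-\theta'|-Ch^\beta. \tag{7}
$$

Choose a constant $r_1<1/4$ so that the first-order Taylor remainder of $\phi$ at any distance $t\le r_1$ is at most $c_1t/4$. Then choose $h_0$ so that the last term of (7) is at most $c_1r_1/4$.

Applying (7) at distance $r_1$ gives $|\phi'(\theta)v|\ge c_1|v|/2$ for all $\theta$ and $v$. Consequently,

$$
|\phi(\theta)-\phi(\theta')|\ge c_1|\theta-\theta'|/4.
$$

This follows from Taylor's formula at distances below $r_1$, and from (7) at larger distances. Thus $\phi$ is an injective local diffeomorphism with a Lipschitz inverse. Its image is open and closed, so it is all of $\Theta$. ∎

**Proof of Theorem 5.** Since $f\ge1/L$, a union bound over a grid shows that the first $n/2$ parameters are $h$-dense with probability at least $1-1/n$, where $h=C(\log n/n)^{1/d}$. We may assume $h\le h_0$, since otherwise $n$ is bounded by a constant. Condition on a first half of the sample with this property, and take $\phi$ from Lemma 4.

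For $\theta\sim f$, the point $\phi(\theta)$ has density

$$
f_\phi=\big(f/|\det\phi'|\big)\circ\phi^{-1}.
$$

This density is $\alpha$-Hölder with constant $C$, because $\alpha\le\bar\beta-1$.

Let $\tilde f$ be the KDE of the points $\phi(\theta_j)$, $j>n/2$, with the same bandwidth $b=n^{-1/(2\alpha+d)}$. These points are i.i.d. with density $f_\phi$. The bias is at most $Cb^\alpha$, and the integrated variance is at most $2/(nb^d)$. Hence

$$
\mathbb E\|\tilde f-f_\phi\|_1\le Cn^{-\alpha/(2\alpha+d)}.
$$

By the definition of the encoder, $\|\hat g(e(M_j))-M_j\|\le Ch^\beta$. The embedding property then gives $|e(M_j)-\phi(\theta_j)|\le Ch^\beta$. So $\hat f$ and $\tilde f$ can be coupled within distance $Ch^\beta$.

We now replace, in turn, $g$ by $\hat g\circ\phi$, then $f_\phi$ by $\tilde f$, and then $\tilde f$ by $\hat f$. By Lemma 1, for every $\pi$,

$$
|\mathcal L_P(\pi)-\mathcal L_{\hat P}(\pi)|\le CTh^\beta+\|f_\phi-\tilde f\|_1+CTh^\beta.
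$$

Apply (3) and add $1/n$ for the excluded event. ∎

### A.5 Lower Bounds

**Proof of Theorem 6.** All instances have $H=T$, and the state includes the time.

During the first $T_1=\lfloor T/2\rfloor$ steps, the agent observes i.i.d. symbols from a distribution $p_\theta$, at no cost. Each symbol is recorded in the next state. The agent then makes a bet $a\in\{-1,1\}$, which is stored in the state. That step and all later ones have Bernoulli costs with mean $(1-av(\theta))/2$, where $v(\theta)=\sin2\pi\theta_1$. No other action has any effect.

Call $\mathbb E[a\,v(\theta)]$ the *gain* of a policy. Its regret is at least one quarter of the difference between the optimal gain and its own.

We add $2d$ unreachable states, whose Bernoulli costs have means $(1+\cos2\pi\theta_i)/2$ and $(1+\sin2\pi\theta_i)/2$. These make $g$ an embedding.

Let $\iota\theta=\theta+e_1/2$, so that $v\circ\iota=-v$. Given $h\le1/4$, choose at least $ch^{-d}$ cubes $Q_j$ of side $h$, with disjoint interiors, in the slab $1/8\le\theta_1\le3/8$. On this slab $v\ge1/2$.

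Let $\psi_j:\Theta\to[0,1]$ be rescaled copies of one smooth bump. Each is supported in the cube of side $h/2$ concentric with $Q_j$, and equals one on the concentric cube of side $h/4$. Finally, let $\sigma_j$ be independent uniform signs. We bound the regret averaged over $\sigma$.

*Part (a).* Let $f$ be uniform and $h=n^{-1/d}/8$. Symbol $j$ has probability $h^\beta\psi_j(\theta)$ if $\sigma_j=1$, and $h^\beta\psi_j(\iota\theta)$ if $\sigma_j=-1$. The remaining probability goes to a blank symbol. The bumps have disjoint supports, so Assumption 1 holds for $L\ge L_0$. Put

$$
s_j(\theta)=1-(1-h^\beta\psi_j(\theta))^{T_1},\qquad \Gamma=\sum_j\int v\,s_j\ge c\min(1,Th^\beta).
$$

A policy that bets $\sigma_j$ after seeing symbol $j$, and otherwise tosses a fair coin, has gain $\Gamma$.

For a learner, let $A(\theta)$ be the mean bet in the test task $\theta$, averaged over $\sigma$ and the training set. Its average gain is

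$$
\int_{v>0}v(\theta)\big(A(\theta)-A(\iota\theta)\big)\,d\theta.
$$

Outside the cubes $Q_j$, both $\theta$ and $\iota\theta$ emit only blanks, so the integrand vanishes.

Fix $\theta\in Q_j$. Let $E_j$ be the event that some training parameter lies in $Q_j\cup\iota Q_j$. It is independent of $\sigma$ and has probability at most $2nh^d\le1/4$.

- Outside $E_j$, flip $\sigma_j$ and replace $\theta$ by $\iota\theta$. This changes neither the training data nor the law of the test symbols. So this case contributes zero to $A(\theta)-A(\iota\theta)$.
- On $E_j$, keep $\sigma$ fixed. The symbol sequences under $\theta$ and $\iota\theta$ have total variation distance $s_j(\theta)$.

Thus $|A(\theta)-A(\iota\theta)|\le s_j(\theta)/2$. The learner's average gain is at most $\Gamma/2$, and its average regret is at least $\Gamma/8$.

*Parts (b) and (c).* Suppose that $Th^{\bar\beta}\ge C_1$ for a large constant $C_1$. We first construct a generator, independent of $\sigma$, with two properties. It satisfies $p_\theta=p_{\iota\theta}$, and some function $\hat\jmath$ of the symbols equals $j$ with probability at least $7/8$ whenever $\theta\in\operatorname{supp}\psi_j$.

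- If $\beta\le2$, take rescaled bumps $\tilde\psi_j$, supported in $Q_j$ and equal to one on $\operatorname{supp}\psi_j$. Emit symbol $j$ with probability $h^\beta(\tilde\psi_j(\theta)+\tilde\psi_j(\iota\theta))$, and a blank otherwise. On $\operatorname{supp}\psi_j$, the chance of never seeing $j$ is at most $e^{-T_1h^\beta}$.
- If $\beta>2$, consider the $2d$ functions $\cos4\pi\theta_1$, $\sin4\pi\theta_1$, and $\cos2\pi\theta_i$, $\sin2\pi\theta_i$ for $i\ge2$. A symbol consists of a uniformly random index of one function, and a sign with that function as its mean. Together these functions form a bi-Lipschitz map on the slab, and they can be estimated with mean squared error $C/T$. The supports of the $\psi_j$ are $h/2$ apart, so Chebyshev's inequality gives the required $\hat\jmath$.

For $0<\tau\le1/2$, take the priors

$$
f_\sigma=1+\tau\sum_j\sigma_j(\psi_j-\psi_j\circ\iota).
$$

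The mean bet $A_\pi$ of any policy satisfies $A_\pi\circ\iota=A_\pi$. Its gain is therefore

$$
2\tau\sum_j\sigma_j\int v\,\psi_jA_\pi.
$$

Betting $\sigma_{\hat\jmath}$ gives $\sigma_jA_\pi\ge3/4$ on $\operatorname{supp}\psi_j$.

Flipping $\sigma_j$ changes the law of the training parameters by at most $16n\tau^2h^d$ in Kullback–Leibler divergence, by the $\chi^2$ bound. If $n\tau^2h^d\le1/32$, Pinsker's inequality bounds the total variation distance by $1/2$. Then $\mathbb E[\sigma_jA_{\hat\pi}(\theta)]\le1/2$ for every learner and every $\theta$. The average regret is at least

$$
\frac14\cdot2\tau\cdot\Big(\frac34-\frac12\Big)\sum_j\int v\,\psi_j\ge c\tau.
$$

For (c), take $h=(C_1/T)^{1/\bar\beta}$ and $\tau=c\min\{1,(nh^d)^{-1/2}\}$. For (b), take

$$
h=\max\big\{(C_1/T)^{1/\bar\beta},\ \tfrac14n^{-1/(2\alpha+d)}\big\},\qquad\tau=c(nh^d)^{-1/2}.
$$

For small $c$, this gives $\tau\le h^\alpha/2$, so $f_\sigma$ satisfies Assumptions 2 and 3. In both cases $h\le1/4$ once $T\ge T_0$. ∎

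### A.6 Dreaming with Signed Combinations

**Proof of Theorem 8.** Put $n'=n/2$. Attach codes $Z_1,\dots,Z_{n'}$ to the first $n'$ tasks, using independent copies of the coupling in (4). We exhibit one good candidate. It uses the $\xi$ and $q$ of (4), and the true codes of its anchors.

In each cell, consider the sets of observed codes whose feature vectors are linearly independent. Choose one of largest cardinality and, subject to that, of largest Gram determinant. Break ties by a fixed ordering of the subsets of $G$. By Cramer's rule, every observed feature vector in the cell is a combination of the chosen ones, with coefficients in $[-1,1]$. Pair each chosen code with a training task that has this code.

Let $(M,Z)$ be a fresh pair, and apply the same rule to all $n'+1$ codes. Deleting one sample changes the selection only if its code was selected and occurs exactly once. At most $mD$ samples have this property. By exchangeability, deleting $Z$ changes the selection with probability at most $mD/(n'+1)$.

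When the selection is unchanged, we have $\xi(Z)=\sum_jw_j\xi(Z_{i_j})$ with $|w_j|\le1$. The linear map in (4) then cancels, giving

$$
\Big\|M-\sum_jw_jM_{i_j}\Big\|\le(D+1)\eta.
$$

Projecting the rows onto probability vectors at most doubles this error. By Lemma 1, the dream distribution $\hat P$ of this candidate satisfies

$$
\mathbb E\sup_\pi|\mathcal L_P(\pi)-\mathcal L_{\hat P}(\pi)|\le2(D+1)T\eta+\frac{mD}{n'+1}+\tau.
$$

By (3), its policy has expected regret at most twice this amount.

There are at most $N_c=|\Xi||\mathcal Q|(1+n'|G|)^{mD}$ candidates. Their policies are independent of the second half of the sample. By the finite-class bound in Section 2.2, selecting among them adds at most $\sqrt{2\log(2N_c)/n'}$ to the expected regret.

If $mD\le n$, the square-root term in the theorem absorbs $mD/(n'+1)$. Otherwise the theorem is trivial. ∎

**Proof of Corollary 9.** In each case, $G$ is a grid in $[0,1)^d$ and $Z$ is $\theta$ rounded down to it. The mesh is small enough that $\|g(\theta)-g(Z)\|\le c\epsilon/(DT)$. The class $\Xi$ has one element.

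In (a) and (b), let $\mathcal Q$ consist of the laws of $Z$ under a $c\epsilon$-net of the Hölder densities. Then $\tau\le c\epsilon$ and $\log|\mathcal Q|\le C\epsilon^{-d/\alpha}$.

For (a), use cubic cells of side about $c(\epsilon/T)^{1/\beta}$, and let $\xi$ list the monomials of degree at most $k$. Taylor's theorem gives (4) with $\eta\le c\epsilon/T$, $D\le C$ and $m\le C(T/\epsilon)^{d/\beta}$.

For (b), use one cell. Shifting the contour of integration shows that the Fourier coefficients of $g$ decay exponentially in norm. The trigonometric monomials of degree at most $C\log(T/\epsilon)$ therefore give $D\le C\log^d(T/\epsilon)$ and $\eta\le c\epsilon/(DT)$.

For (c), use one cell, the given features, and the known law of $Z$. Here $\log|G|\le d\log(CLDT/\epsilon)$ with a universal $C$.

Substituting into Theorem 8 proves all three claims. ∎

### A.7 The Barrier for Convex Mixtures

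**Proof of Theorem 10.** Define the unit vector

$$
x(\theta)=d^{-1/2}(\cos2\pi\theta_i,\sin2\pi\theta_i)_{i\le d}\in\mathbb R^{2d}.
$$

Put $m=\lfloor T/(6d)\rfloor$ and $\kappa=1/528$. Choose a finite set $U\subset\Theta$ such that every $x(\theta)$ is within Euclidean distance $m^{-1/2}$ of some $x(u)$ with $u\in U$. The task is a single episode with four phases.

1. For each coordinate $j\le2d$, the agent observes $m$ independent signs with mean $\sqrt d\,x_j(\theta)/2$.
2. It chooses either a corridor $u\in U$ or a default action. The default action makes it fall with probability $1/2$, and carries no further risk.
3. In corridor $u$, it falls with probability $\kappa\|x(\theta)-x(u)\|_2^2$ at each of the next $m$ steps.
4. In the remaining steps, of which there are at least $T/3$, it pays one per step if it has fallen. All other costs are zero.

Since $\|x(\theta)-x(u)\|_2^2=2-2\langle x(\theta),x(u)\rangle$, the generator is affine in $x(\theta)$. Its derivatives are bounded independently of $T$, and its Lipschitz constant is bounded by a universal constant. The rows of the first phase make it an embedding. Corollary 9(c) with $D=2d+1$ gives the second claim.

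*The Bayes-optimal policy rarely falls.* The empirical means give an estimate $\hat x$ with $\mathbb E\|\hat x-x(\theta)\|_2^2\le8/m$. Choose the corridor $\hat u$ for which $x(\hat u)$ is nearest to $\hat x$. Then

$$
\|x(\hat u)-x(\theta)\|_2\le2\|\hat x-x(\theta)\|_2+m^{-1/2}.
$$

The left side has mean square at most $66/m$. This policy therefore falls with probability at most $66\kappa=1/8$.

*A mixing policy falls often.* Put $r=(\kappa m)^{-1/2}$. Suppose that $x(u)$ is at distance at least $r$ from every $x(\theta_i)$. In every convex mixture, corridor $u$ then has fall probability at least $1/m$ per step, and hence at least $1-1/e>1/2$ in total. The default action is strictly better.

Every sign sequence has positive probability in every convex mixture. So a mixing policy never chooses such a corridor, whatever signs it observes.

Now let the test point $x(\theta)$ be at distance at least $2r$ from all the $x(\theta_i)$. Every corridor that the policy may choose is then at distance at least $r$ from $x(\theta)$. The policy falls with probability at least $1/2$ in this task.

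It remains to count such tasks. If $\Delta\in[-1/2,1/2]^d$ represents $\theta-\theta_i$, then

$$
\|x(\theta)-x(\theta_i)\|_2^2=\frac4d\sum_j\sin^2(\pi\Delta_j)\ge\frac{16}{d}\|\Delta\|_2^2.
$$

The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. Each training task is therefore within distance $2r$ of a set of test tasks of probability at most $(5r^2)^{d/2}$.

Since $m\ge T/(12d)$, the condition $n\le(c_0T/d)^{d/2}$ with $c_0=\kappa/240$ makes the total probability of these sets at most $1/2$. The mixing policy falls with probability at least $1/4$. Its regret is at least $\frac13(\frac14-\frac18)=\frac1{24}$. ∎

### A.8 Rollout Access

**Proof of Proposition 11(a).** Fix one entry $g_o(\theta)=g(\theta)(o\mid s,a)$. Almost every point of its zero set is a Lebesgue density point of that set. At such a point, its Taylor polynomial of degree $k$ is zero. Otherwise, the lowest nonzero homogeneous term would make $g_o$ nonzero on an open cone near the point, contradicting density one.

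There are finitely many entries, and the prior has a density. So almost surely, for every training task $i$, every row and every $\theta$,

$$
\sum_{o:\,M_i(o\mid s,a)=0}g(\theta)(o\mid s,a)\le C|\theta-\theta_i|^\beta. \tag{8}
$$

Fill the unknown rows with a fixed distribution and run the procedure of Corollary 9(a). The validation losses are unaffected.

Consider the good candidate in the proof of Theorem 8, on the event that the selection is unchanged. The test task and its dream task differ by at most $2(D+1)\eta$ on every row known in all anchors of the cell. These anchors are within $C(\epsilon/T)^{1/\beta}$ of the test parameter.

Under any policy, couple the two tasks until they disagree or the test task makes a transition that is impossible in some anchor. Before that time, every row used is reachable, and hence known, in all the anchors. By (8), the coupling ends at each step with probability $O(\epsilon/T)$. The losses therefore differ by $O(\epsilon)$. The rest of the proof is unchanged, after rescaling $\epsilon$. ∎

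**Proof of Proposition 11(b).** Take the uniform prior and $H=T$. During the first $\lfloor T/2\rfloor$ steps, emit a random index of one of the functions $\cos2\pi\theta_i$, $\sin2\pi\theta_i$, together with a sign having that mean. The state records all the symbols. By Hoeffding's inequality, it determines an estimate $\hat\theta$ with

$$
\Pr(|\hat\theta-\theta|>t)\le Ce^{-cTt^2}.
$$

Partition $\Theta$ into cubes of side $h$, a large constant multiple of $\sqrt{\log N/T}$. Give each cube an independent uniform sign, shared by all tasks. The agent must guess the sign of the cube containing $\hat\theta$. A wrong guess costs one in every remaining step, and all other costs are zero. For every choice of signs, Assumptions 1–3 hold and the Bayes-optimal loss is zero.

With probability at least $7/8$, all $N$ training rollouts and the test rollout have $|\hat\theta-\theta|\le h$. If $n(6h)^d\le1/8$, then with probability at least $7/8$ the test parameter is farther than $3h$ from every training parameter.

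So with probability at least $3/4$, the test rollout reaches a cube that no training rollout reached. Conditional on everything observed, the sign of such a cube is uniform. The guess is wrong with probability at least $3/8$, and the average regret is at least $3/16$. ∎
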